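# Orthogonal and Semidefinite Relaxations of the Quadratic Assignment Problem: A Sharp Hoffman–Wielandt Inequality with a Fixed Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Povh and Rendl observed that one equation from their copositive formulation of the quadratic assignment problem (QAP) can improve the eigenvalue bound considerably. We ask how much this equation can add. We treat symmetric matrices $A,B$ without a linear term, in the least squares form $\min\|AX-XB\|$.

Our main result is a matrix inequality. If $A$ and $B$ are cospectral, then every matrix $K$ with unit row and column sums can be replaced by an orthogonal matrix $Q$ with unit row and column sums such that $\|AQ-QB\|_p\le 2^{1/p}\frac{\pi}{2}\|AK-KB\|_p$ in all Schatten norms at once. For each $p$, no smaller constant works in all dimensions.

For arbitrary spectra, it follows that the equation raises the bound by at most $\pi/\sqrt2$ times a quantity given by one linear system. This constant is also optimal. Finally, the resulting semidefinite bound is within a factor $4.56$ of the NP-hard minimum over orthogonal matrices with unit row and column sums.

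**Key words**: quadratic assignment problem, semidefinite relaxations, eigenvalue bounds, Hoffman–Wielandt inequality, cospectral matrices.

**AMS Subject Classification (2020)**: 90C22, 90C20, 90C27, 15A42, 15A60.

## 1 Introduction

The quadratic assignment problem (QAP) asks for the minimum of $\langle X,AXB+C\rangle$ over the set $\Pi$ of $n\times n$ permutation matrices. Throughout the paper $A$ and $B$ are real symmetric and $C=0$. Every orthogonal $X$ satisfies $\|AX-XB\|^2=\|A\|^2+\|B\|^2-2\langle X,AXB\rangle$ in the Frobenius norm. After changing the sign of $B$, the problem therefore reads

$$\text{(QAP)}\qquad d_{QAP}=\min\,\{\|AX-XB\|\colon X\in\Pi\}.$$

All ratios between bounds in this paper refer to this least squares form.

Let $\mathcal O$ be the set of orthogonal matrices, $u$ the vector of all ones, and $\mathcal E=\{X\colon Xu=X^Tu=u\}$. Replacing $\Pi$ by $\mathcal O$ gives the eigenvalue bound of Finke, Burkard and Rendl [6]. By the Hoffman–Wielandt theorem [8], its value is the Euclidean distance $h$ between the ordered spectra of $A$ and $B$. Anstreicher and Wolkowicz [2] proved that a semidefinite program (SDP) gives exactly this bound.

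Povh and Rendl [13] wrote QAP as a linear program over the completely positive cone. Relaxing this cone to the semidefinite cone gives the model

$$(QAP_{AW1})\qquad
\begin{array}{rl}
d_{AW1}^2=\min & \langle (I\otimes A-B\otimes I)^2,\,Y\rangle\\
\text{s. t.} & Y\succeq0,\quad \sum_iY^{ii}=I,\quad \langle I,Y^{ij}\rangle=\delta_{ij}\ \ \forall i,j,\\
& \langle J_{n^2},Y\rangle=n^2 .
\end{array}$$

On the feasible set the objective equals $\|A\|^2+\|B\|^2-2\langle B\otimes A,Y\rangle$, so this is their model in least squares form. Only the last equation distinguishes it from the SDP of [2]. Povh and Rendl report that this equation often has a large effect.

The feasible matrices of rank one are those that come from $X\in\mathcal O\cap\mathcal E$. Hence $QAP_{AW1}$ relaxes

$$(QAP_{OE})\qquad d_{OE}=\min\,\{\|AX-XB\|\colon X\in\mathcal O\cap\mathcal E\},$$

and $h\le d_{AW1}\le d_{OE}\le d_{QAP}$. We ask what the last equation does. *How far can it move the bound above $h$, and how much of the exactness proved in [2] survives?*

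The problem $QAP_{OE}$ goes back to Hadley, Rendl and Wolkowicz [7]. They eliminated the linear constraints and bounded the resulting linear term separately. Wolkowicz [14] showed that linear terms can cause duality gaps under orthogonality constraints. Very recently $QAP_{OE}$ was proved NP-hard [15].

Constant approximation factors are known for maximizing positive semidefinite quadratic forms over $\mathcal O$ [4, 11], and [16] gives a guarantee relative to the range of a trace objective. Such guarantees do not control the relative error of a residual that may be close to zero. The case $d_{OE}=0$ is described by a theorem of Johnson and Newman [9]: it occurs exactly when $A+sJ$ and $B+sJ$ are cospectral for all $s$. We know of no published estimate of $d_{OE}$ within a factor independent of $n$.

To state our results, fix a decomposition $B=V\,\mathrm{Diag}(\lambda(B))V^T$ with $V\in\mathcal O$ and eigenvalues in nonincreasing order. Let $\tilde B=V\,\mathrm{Diag}(\lambda(A))V^T$. If $A$ and $B$ are cospectral, then $\tilde B=B$. For the Schatten norms with $1\le p\le\infty$, define

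$$h_p=\|B-\tilde B\|_p,\qquad \rho_p=\min_{K\in\mathcal E}\|AK-K\tilde B\|_p,\qquad d_p=\min_{Q\in\mathcal O\cap\mathcal E}\|AQ-QB\|_p,\qquad \gamma_p=2^{1/p}\,\frac\pi2 .$$

Thus $h_2=h$ and $d_2=d_{OE}$. We write $\rho=\rho_2$; this is the residual of a linear least squares problem. We prove the following.

- In Section 2 we show that $\max\{h_p,\rho_p-h_p\}\le d_p\le h_p+\gamma_p\rho_p$. The main step turns any $K\in\mathcal E$ into one orthogonal matrix that works for all $p$.

- In Section 3 we show that $\gamma_p$ is the best constant independent of $n$, for every $p$.

- In Section 4 we give a formula for $\rho$ in terms of a weighted Laplacian, and a finite version of the rounding.

- In Section 5 we answer the question above. We have $d_{AW1}-h\le\frac{\pi}{\sqrt2}\rho$. For cospectral pairs, $\rho\le d_{AW1}\le\frac\pi{\sqrt2}\rho$, and both constants are optimal. Exactness fails already for $n=4$, but $d_{OE}\le\sqrt{1+2\pi^2}\,d_{AW1}$ holds for all $n$.

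### 1.1 Notation

We write $\mathcal S_n$ for the real symmetric $n\times n$ matrices, $e_i$ for the unit vectors, $E_{ij}=e_ie_j^T$, and $J$ for the matrix of all ones. The commutator is $[D,K]=DK-KD$. For $A\in\mathcal S_n$, the vector $\lambda(A)$ lists the eigenvalues in nonincreasing order, and $\hat A$ is the compression of $A$ to the subspace $u^\perp$.

The Schatten norm $\|M\|_p$ is the $\ell_p$ norm of the singular values of $M$, and $\|M\|=\|M\|_2$. A *contraction* is a matrix with $\|M\|_\infty\le1$. The operator $\mathrm{vec}$ stacks columns, and $Y^{ij}$ denotes the $(i,j)$th block of order $n$ in $Y\in\mathcal S_{n^2}$.

We often work in *eigencoordinates*. Take $U,V\in\mathcal O$ such that $U^TAU$ and $V^TBV$ are diagonal with nonincreasing entries. Choose the signs of their columns so that $a=U^Tu$ and $b=V^Tu$ are nonnegative. The substitution $K=U^TXV$ preserves orthogonality, the singular values of $X$, and those of the residual $AX-XB$. It turns $X\in\mathcal E$ into

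$$Kb=a,\qquad K^Ta=b. \tag{1}$$

For orthogonal $K$ the two equations are equivalent.

### 1.2 Technical preliminaries

We use two standard facts [3]. First, multiplication by a contraction does not increase a Schatten norm. Second, Mirsky's inequality [10] states that

$$\|A-B\|_p\ge\|\lambda(A)-\lambda(B)\|_p\qquad\text{for all }A,B\in\mathcal S_n,\ 1\le p\le\infty. \tag{2}$$

The first lemma is the primal form of the theorem of Anstreicher and Wolkowicz [2].

**Lemma 1** *Let $A,B\in\mathcal S_n$, and let $X_1,\dots,X_r$ satisfy*

$$\sum_kX_kX_k^T=\sum_kX_k^TX_k=I. \tag{3}$$

*Then $\sum_k\|AX_k-X_kB\|^2\ge\|\lambda(A)-\lambda(B)\|^2$.*

**Proof:** In eigencoordinates the left side is $\sum_{i,j}P_{ij}(\lambda_i(A)-\lambda_j(B))^2$, where $P_{ij}=\sum_k(X_k)_{ij}^2$. By (3), $P$ is doubly stochastic. Birkhoff's theorem and the rearrangement inequality show that the sum is smallest for $P=I$. □

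**Lemma 2** *Let $D,S,T$ be diagonal with $S^2+T^2\preceq I$, and let $K$ be any square matrix of the same order. Then $Z=SKT-TK^TS$ is skew-symmetric, and*

$$\|[D,Z]\|_p\le2^{1/p}\,\|[D,K]\|_p\qquad\text{for }1\le p\le\infty.$$

**Proof:** Clearly $Z^T=-Z$. Put $R=[D,K]$, so that $[D,K^T]=-R^T$. Since $D$ commutes with $S$ and $T$,

$$[D,Z]=SRT+TR^TS=\begin{bmatrix}S&T\end{bmatrix}\begin{bmatrix}0&R\\R^T&0\end{bmatrix}\begin{bmatrix}S\\T\end{bmatrix}.$$

The outer factors are contractions. The singular values of the middle factor are those of $R$, each taken twice. □

## 2 A Hoffman–Wielandt inequality with a fixed vector

In this section we pass from $\mathcal E$ to $\mathcal O\cap\mathcal E$. A matrix $K\in\mathcal E$ with a small residual may be far from every orthogonal matrix, so we do not try to approximate it. We use it instead to build the generator of a rotation that carries $b$ to $a$.

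**Lemma 3** *Let $a,b\in\mathbb R^n_+$, and let $K$ satisfy (1). There is a smooth family $Z(\theta)$, $0\le\theta\le\pi/2$, of matrices of the form in Lemma 2 such that the solution of*

$$\dot W=ZW,\qquad W(0)=I$$

*is orthogonal and satisfies $W(\pi/2)\,b=a$.*

**Proof:** Define a path from $v(0)=b$ to $v(\pi/2)=a$ by

$$v_i(\theta)=\sqrt{a_i^2\sin^2\theta+b_i^2\cos^2\theta}.$$

If $a_ib_i>0$, put

$$s_i=\frac{a_i\sin\theta}{v_i},\qquad t_i=\frac{b_i\cos\theta}{v_i}.$$

Put $(s_i,t_i)=(1,0)$ if $a_i>0=b_i$, put $(s_i,t_i)=(0,1)$ if $a_i=0<b_i$, and put $(s_i,t_i)=(0,0)$ if $a_i=b_i=0$. In all four cases $v_i,s_i,t_i$ are smooth on $[0,\pi/2]$, and

$$s_i^2+t_i^2\le1,\qquad s_iv_i=a_i\sin\theta,\qquad t_iv_i=b_i\cos\theta,\qquad \dot v_i=s_ia_i\cos\theta-t_ib_i\sin\theta.$$

Let $S=\mathrm{Diag}(s)$, $T=\mathrm{Diag}(t)$ and $Z=SKT-TK^TS$. Using both equations in (1), we get

$$Zv=\cos\theta\,SKb-\sin\theta\,TK^Ta=\cos\theta\,Sa-\sin\theta\,Tb=\dot v.$$

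So $v(\theta)$ and $W(\theta)b$ solve the same linear initial value problem, and they coincide. Finally, $W^TW$ is constant because $Z$ is skew-symmetric. □

We can now prove the main inequality.

**Theorem 4** *Let $A,B\in\mathcal S_n$ be cospectral. For every $K\in\mathcal E$ there is a matrix $Q\in\mathcal O\cap\mathcal E$ such that*

$$\|AQ-QB\|_p\le\gamma_p\,\|AK-KB\|_p\qquad\text{for all }1\le p\le\infty.$$

**Proof:** In eigencoordinates, $A$ and $B$ become the same diagonal matrix $D$, and $K$ satisfies (1). Take $Z$ and $W$ from Lemma 3, and put $Q=W(\pi/2)$. Then $Q$ is orthogonal and satisfies (1). Moreover,

$$\frac{d}{d\theta}\,W^TDW=W^T[D,Z]\,W.$$

Integrating and applying Lemma 2 gives

$$\|[D,Q]\|_p=\|Q^TDQ-D\|_p\le\int_0^{\pi/2}\|[D,Z(\theta)]\|_p\,d\theta\le\frac\pi2\,2^{1/p}\,\|[D,K]\|_p.\qquad\square$$

**Corollary 5** *For all $A,B\in\mathcal S_n$ and $1\le p\le\infty$,*

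$$\max\{h_p,\ \rho_p-h_p\}\ \le\ d_p\ \le\ h_p+\gamma_p\,\rho_p. \tag{4}$$

*The right side is at most $1+2\gamma_p$ times the left side.*

**Proof:** For orthogonal $Q$, the norms of $AQ-QB$ and $AQ-Q\tilde B$ differ by at most $h_p$. This gives $\rho_p\le d_p+h_p$. Together with Theorem 4 for the pair $A,\tilde B$, it also gives the upper bound. Inequality (2), applied to $Q^TAQ$ and $B$, gives $d_p\ge h_p$. If $\ell$ denotes the left side of (4), then $h_p\le\ell$ and $\rho_p\le2\ell$, which proves the last claim. □

**Remark 1** *The case $AK=KB$ of Theorem 4 is a known form of the Johnson–Newman theorem [9]. For graphs, the existence of such a $K\in\mathcal E$ means that the two graphs have equally many walks of each length; see Dell, Grohe and Rattan [5]. The idea of Lemma 3 is to interpolate the masses $b_i^2$ and $a_i^2$ linearly and to move them with a fixed flow. It is borrowed from optimal transport, where it bounds the Wasserstein distance by a negative Sobolev norm [12].*

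**Remark 2** *The number of fixed vectors matters. Let $A=\mathrm{Diag}(1,\dots,k,0)$ and $B=\mathrm{Diag}(0,1,\dots,k)$. The matrix $K=K^T=\mathrm{Diag}(1,\dots,1,0)$ fixes $e_1,\dots,e_k$ and has $\|AK-KB\|^2=k$. Both orthogonal matrices that fix these vectors have $\|AQ-QB\|^2=k+k^2$. So an analogue of Theorem 4 for $k$ fixed vectors and $p=2$ would need a constant of at least $\sqrt{k+1}$.*

## 3 Extremal instances

In this section we show that neither coefficient in the upper bound of (4) can be lowered. For the coefficient of $h_p$, take $A=I$ and $B=0$; then $\rho_p=0$ and $d_p=h_p$. For $\gamma_p$ we use the Gauss and Lobatto quadrature rules for the Chebyshev weight.

**Theorem 6** *For every $m\ge3$ there are cospectral matrices $A,B\in\mathcal S_{2m+1}$, independent of $p$, such that for every $1\le p\le\infty$ we have $\rho_p>0$ and*

$$\lim_{m\to\infty}\frac{d_p}{\rho_p}=\lim_{m\to\infty}\frac{\|\lambda(\hat A)-\lambda(\hat B)\|_p}{\rho_p}=\gamma_p .$$

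**Proof:** Let $n=2m+1$, and let $D=\mathrm{Diag}(\tau_0,\dots,\tau_{2m})$ with $\tau_k=\cos\frac{k\pi}{2m}$. Define nonnegative unit vectors $a$ and $b$ by

$$a_k^2=\begin{cases}1/m,&k\text{ odd},\\0,&k\text{ even},\end{cases}\qquad
b_k^2=\begin{cases}0,&k\text{ odd},\\1/m,&k\text{ even},\ 0<k<2m,\\1/(2m),&k\in\{0,2m\}.\end{cases}$$

Choose $U,V\in\mathcal O$ with $Ua=Vb=u/\sqrt n$, and put $A=UDU^T$ and $B=VDV^T$. The common factor $\sqrt n$ does not affect (1).

Let $\phi_j$ be the Chebyshev polynomials, so $\phi_j(\cos t)=\cos jt$. The $\tau_k$ with odd $k$ are the zeros of $\phi_m$. Those with even $k$ are the zeros of $(z^2-1)\phi_m'(z)$.

*A lower bound on $d_p$.* Every $Q\in\mathcal O\cap\mathcal E$ restricts to an orthogonal map $\hat Q$ of $u^\perp$. The compression of $AQ-QB$ to $u^\perp$ is $\hat A\hat Q-\hat Q\hat B$. Hence (2) gives

$$d_p\ge\|\lambda(\hat A)-\lambda(\hat B)\|_p. \tag{5}$$

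By Cramer's rule,

$$\det(zI-\hat A)=\det(zI-D)\sum_k\frac{a_k^2}{z-\tau_k},$$

and likewise for $\hat B$ and $b$. The differential equation $(z^2-1)\phi_m''+z\phi_m'=m^2\phi_m$ yields

$$\sum_k\frac{a_k^2}{z-\tau_k}=\frac{\phi_m'}{m\,\phi_m},\qquad
\sum_k\frac{b_k^2}{z-\tau_k}=\frac1m\Big(\frac{\phi_m''}{\phi_m'}+\frac z{z^2-1}\Big)=\frac{m\,\phi_m}{(z^2-1)\,\phi_m'}.$$

Now $\det(zI-D)$ is a constant multiple of $(z^2-1)\phi_m\phi_m'$. So the characteristic polynomials of $\hat A$ and $\hat B$ are constant multiples of $(z^2-1)(\phi_m')^2$ and $\phi_m^2$. Therefore

$$\lambda(\hat A)=(\tau_0,\tau_2,\tau_2,\dots,\tau_{2m-2},\tau_{2m-2},\tau_{2m}),\qquad
\lambda(\hat B)=(\tau_1,\tau_1,\tau_3,\tau_3,\dots,\tau_{2m-1},\tau_{2m-1}).$$

The $k$th entries of these vectors differ in absolute value by

$$\tau_{k-1}-\tau_k=2\sin\frac\pi{4m}\,\sin\frac{(2k-1)\pi}{4m},\qquad 1\le k\le2m. \tag{6}$$

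In particular $d_p>0$, and so $\rho_p>0$ by Theorem 4.

*An upper bound on $\rho_p$.* Put $x_j=\phi_j(D)a$ and $y_j=\phi_j(D)b$. The sum $\sum_ka_k^2\phi_l(\tau_k)$ is the average of $\zeta^l$ over the roots of $\zeta^{2m}=-1$. The same sum for $b$ is the average over the roots of $\zeta^{2m}=1$. Both vanish for $1\le l<2m$. Since $2\phi_i\phi_j=\phi_{i+j}+\phi_{|i-j|}$, each of the two systems

$$x_0,\sqrt2x_1,\dots,\sqrt2x_{m-1}\qquad\text{and}\qquad y_0,\sqrt2y_1,\dots,\sqrt2y_{m-1}$$

is orthonormal. Define the Fejér-type sum

$$K=x_0y_0^T+2\sum_{j=1}^{m-1}w_j\,x_jy_j^T,\qquad w_j=\frac{m-1-j}{m-2}.$$

It satisfies (1), because $x_0=a$ and $y_0=b$. We have $Dx_0=x_1$ and $2Dx_j=x_{j-1}+x_{j+1}$ for $j\ge1$, and the same recurrence holds for the $y_j$. Since $w_1=1$ and $w_{m-1}=0$, this gives

$$[D,K]=\frac1{m-2}\sum_{j=1}^{m-2}\big(x_{j+1}y_j^T-x_jy_{j+1}^T\big).$$

In the two orthonormal systems, this is $\frac1{2(m-2)}$ times the matrix $\sum_{j=1}^{m-2}(E_{j+1,j}-E_{j,j+1})$ of order $m-1$. That matrix is skew-symmetric, with eigenvalues $2\mathrm i\cos(j\pi/m)$ for $1\le j\le m-1$. Apart from zeros, the singular values of $[D,K]$ are therefore

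$$\frac1{m-2}\,\Big|\cos\frac{j\pi}m\Big|,\qquad1\le j\le m-1. \tag{7}$$

The $\ell_p$ norm of these numbers is an upper bound on $\rho_p$.

*The limit.* We have $2(m-2)\sin\frac\pi{4m}\to\frac\pi2$. For $p<\infty$, let $I_p=\frac1\pi\int_0^\pi\sin^pt\,dt$. Comparison with Riemann sums gives

$$\sum_{k=1}^{2m}\sin^p\frac{(2k-1)\pi}{4m}\sim2m\,I_p,\qquad\sum_{j=1}^{m-1}\Big|\cos\frac{j\pi}m\Big|^p\sim m\,I_p.$$

For $p=\infty$, the largest sine and the largest cosine both tend to 1. In either case the ratio of the $\ell_p$ norms of (6) and (7) tends to $\gamma_p$. Thus

$$\liminf_{m\to\infty}\ \frac{\|\lambda(\hat A)-\lambda(\hat B)\|_p}{\rho_p}\ge\gamma_p.$$

Both limits now follow from (5) and the inequality $d_p\le\gamma_p\rho_p$. □

## 4 An explicit bound

In this section we evaluate $\rho$. Let $\tau_1,\dots,\tau_m$ now denote the distinct eigenvalues of $A$, which are also those of $\tilde B$. Let $\mu_i$ and $\nu_i$ be the squared lengths of the projections of $u$ onto the $\tau_i$-eigenspaces of $A$ and of $\tilde B$. Consider the weighted Laplacian

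$$L=\sum_{i<j}\frac{\mu_i\nu_j+\mu_j\nu_i}{(\tau_i-\tau_j)^2}\,(e_i-e_j)(e_i-e_j)^T.$$

**Lemma 7** *The system $Lf=\mu-\nu$ is solvable, and every solution satisfies $\rho^2=f^T(\mu-\nu)$.*

**Proof:** Use eigencoordinates for $A$ and $\tilde B$ in which the projection of $u$ onto each eigenspace is a multiple of the first basis vector of that eigenspace. Set to zero all rows and columns of $K$ that belong to the other basis vectors. This preserves (1) and does not increase the residual. We may therefore assume that $K$ has order $m$, with $a_i=\sqrt{\mu_i}$ and $b_i=\sqrt{\nu_i}$.

The squared residual is $\|z\|^2$, where $z_{ij}=(\tau_i-\tau_j)K_{ij}$ for $i\ne j$. From (1) we obtain

$$a_i(Kb)_i-b_i(K^Ta)_i=\mu_i-\nu_i,\qquad1\le i\le m. \tag{8}$$

The diagonal of $K$ cancels in (8). So (8) is a solvable system $Mz=\mu-\nu$, where column $(i,j)$ of $M$ is $a_ib_j(e_i-e_j)/(\tau_i-\tau_j)$. Since $MM^T=L$, the system $Lf=\mu-\nu$ is solvable too. The shortest solution of (8) is $z=M^Tf$, and its squared norm is $f^T(\mu-\nu)$. It corresponds to

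$$K_{ij}=\frac{a_ib_j(f_i-f_j)}{(\tau_i-\tau_j)^2},\qquad i\ne j.$$

It remains to choose the diagonal so that (1) holds. If $a_ib_i>0$, choose $K_{ii}$ so that $(Kb)_i=a_i$. Then (8) gives $(K^Ta)_i=b_i$.

Otherwise put $K_{ii}=0$. If $a_i=0$, then row $i$ vanishes and $(Kb)_i=a_i$. If $b_i=0$, then column $i$ vanishes and $(K^Ta)_i=b_i$. If only one of $a_i,b_i$ is zero, the remaining equation follows from (8). □

For computation, a Cayley transform can replace the differential equation of Lemma 3. The factor $\pi/2$ then becomes 2.

**Corollary 8** *Given spectral decompositions of $A,B\in\mathcal S_n$, one can compute $h$, $\rho$ and a matrix $Q\in\mathcal O\cap\mathcal E$ with*

$$\|AQ-QB\|\le h+2\sqrt2\,\rho\le(1+4\sqrt2)\,d_{OE}$$

*in $O(n^3)$ arithmetic operations and square roots.*

**Proof:** Work in the eigencoordinates of Lemma 7, where $A$ and $\tilde B$ become one diagonal matrix $D$. Take the optimal $K$ found there, padded with zeros to order $n$. Put $s_i=a_i/(a_i+b_i)$ and $t_i=b_i/(a_i+b_i)$, with $0/0=0$, and form $Z$ as in Lemma 2. By (1),

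$$Z(a+b)=SKb-TK^Ta=Sa-Tb=a-b.$$

Hence the orthogonal matrix $Q=(I-Z)^{-1}(I+Z)=2(I-Z)^{-1}-I$ maps $b$ to $a$. Moreover,

$$[D,Q]=2(I-Z)^{-1}[D,Z](I-Z)^{-1},$$

and $(I-Z)^{-1}$ is a contraction. Lemma 2 gives $\|[D,Q]\|\le2\sqrt2\,\rho$. Replacing $\tilde B$ by $B$ adds at most $h$. The second inequality follows from $h\le d_{OE}$ and $\rho\le2d_{OE}$, see (4). All steps are changes of basis, matrix products or linear systems of order at most $n$. □

## 5 Comparing the semidefinite and orthogonal relaxations

In this section we return to $QAP_{AW1}$. We first describe what its last equation says. For $Y=\sum_k\mathrm{vec}(X_k)\mathrm{vec}(X_k)^T$, the objective value is $\sum_k\|AX_k-X_kB\|^2$.

**Lemma 9** *The matrix $Y=\sum_k\mathrm{vec}(X_k)\mathrm{vec}(X_k)^T$ is feasible for $QAP_{AW1}$ if and only if (3) holds and $X_ku=X_k^Tu=c_ku$ for some scalars $c_k$. Consequently:*

*(i) $d_{AW1}\ge h$ and $d_{AW1}\ge\|\lambda(\hat A)-\lambda(\hat B)\|$.*

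*(ii) There is a contraction $K\in\mathcal E$ with $\|AK-KB\|\le d_{AW1}$.*

**Proof:** The constraints on the blocks of $Y$ are exactly (3). Put $v=u/\sqrt n$ and $c_k=v^TX_kv$. The last equation of the model says that $\sum_kc_k^2=1$. Under (3),

$$\sum_k\|X_kv-c_kv\|^2=\sum_k\|X_k^Tv-c_kv\|^2=1-\sum_kc_k^2.$$

This proves the equivalence.

The feasible set is compact, so we may take $Y$ optimal. The $X_k$ leave $u^\perp$ invariant, and their restrictions again satisfy (3). Applying Lemma 1 to the $X_k$ and to their restrictions gives (i).

For (ii), let $K=\sum_kc_kX_k$. Then $K\in\mathcal E$. By the Cauchy–Schwarz inequality, $\|Kx\|^2\le\sum_k\|X_kx\|^2=\|x\|^2$ for every $x$, and

$$\|AK-KB\|^2\le\sum_k\|AX_k-X_kB\|^2=d_{AW1}^2.\qquad\square$$

The next theorem measures what the equation adds to the eigenvalue bound.

**Theorem 10** *For all $A,B\in\mathcal S_n$,*

$$\max\{h,\ \rho-h\}\ \le\ d_{AW1}\ \le\ d_{OE}\ \le\ h+\frac\pi{\sqrt2}\,\rho .$$

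*Over all $n$ and all cospectral pairs with $\rho>0$, the ratio $d_{AW1}/\rho$ has infimum $1$ and supremum $\pi/\sqrt2$.*

**Proof:** With $K$ from Lemma 9,

$$\rho\le\|AK-KB\|+\|K(B-\tilde B)\|\le d_{AW1}+h.$$

The other inequalities follow from Lemma 9 and Corollary 5. For cospectral pairs we have $h=0$, so the ratio lies in $[1,\pi/\sqrt2]$. By Lemma 9(i), it tends to $\pi/\sqrt2$ on the instances of Theorem 6.

For the infimum, take $n=2$ and eigencoordinates with $D=\mathrm{Diag}(1,0)$, $a=\sqrt2(\cos t,\sin t)^T$ and $b=\sqrt2(\sin t,\cos t)^T$, where $0<t<\pi/4$. The rotation taking $b$ to $a$ gives $d_{OE}^2\le2\cos^22t$. Lemma 7 gives $\rho^2=\cos^22t/(\cos^4t+\sin^4t)$. So the ratio tends to 1 as $t\to\pi/4$. □

We now show that the exactness of the Anstreicher–Wolkowicz model survives up to a constant. Theorem 10 already gives the factor $1+\sqrt2\pi$. We get a better one by moving the eigenvalues during the rotation.

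**Theorem 11** *Let $A,B\in\mathcal S_n$. Every contraction $K\in\mathcal E$ satisfies*

$$d_{OE}^2\le h^2+\frac{\pi^2}2\big(h+\|AK-KB\|\big)^2. \tag{9}$$

*In particular, $d_{OE}\le\sqrt{1+2\pi^2}\;d_{AW1}\le4.56\,d_{AW1}$.*

**Proof:** Work in eigencoordinates, so that $A$ and $B$ are diagonal and $H=A-B$ has norm $h$. Put $t=2\theta/\pi$ and $D(\theta)=B+tH$. Then

$$[D,K]=(AK-KB)-(1-t)HK-tKH,$$

so $\|[D,K]\|\le\|AK-KB\|+h$. With $Z$ and $W$ from Lemma 3,

$$\frac d{d\theta}\,W^TDW=W^T\Big(\frac2\pi H+[D,Z]\Big)W.$$

The matrix $H$ is diagonal and $[D,Z]$ has zero diagonal, so the two terms are orthogonal. By Lemma 2, the squared norm of the derivative is at most

$$\frac4{\pi^2}h^2+2\big(h+\|AK-KB\|\big)^2.$$

The path $W^TDW$ runs from $B$ to $Q^TAQ$, where $Q=W(\pi/2)$ satisfies (1). Integrating over an interval of length $\pi/2$ gives (9). The last claim follows from (9) and Lemma 9. □

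The factor cannot be replaced by 1.

**Lemma 12** *There are $A,B\in\mathcal S_4$ with $d_{OE}^2\ge6$ and $d_{AW1}^2\le16/3$.*

**Proof:** Let $D=\mathrm{Diag}(1,2,3)$. In an orthonormal basis of $\mathbb R^4$ that starts with $u/2$, let

$$A=\begin{bmatrix}0&\sqrt2e_1^T\\\sqrt2e_1&D\end{bmatrix},\qquad B=\begin{bmatrix}0&\sqrt2e_3^T\\\sqrt2e_3&D\end{bmatrix}.$$

A family $X_k=c_k\oplus M_k$ satisfying (3) is feasible by Lemma 9. Its objective value is

$$\sum_k\sum_{i,j}(i-j)^2(M_k)_{ij}^2+8-8\sum_kc_k(M_k)_{13}. \tag{10}$$

The four matrices $1\oplus\frac23E_{13}$, $0\oplus\frac23E_{21}$, $0\oplus\frac23E_{32}$ and $0\oplus\frac{\sqrt5}3I$ satisfy (3) and give the value $16/3$.

Now let $X=1\oplus M$ with $M$ orthogonal. The rows and columns of $M$ are unit vectors, so

$$\sum_{i,j}(i-j)^2M_{ij}^2=-2+2\sum_{i,j}(i-1)(3-j)M_{ij}^2=-2+4M_{21}^2+4M_{32}^2+2M_{22}^2+8M_{31}^2.$$

This is at least $-2+8|M_{21}M_{32}-M_{22}M_{31}|$. Each entry of an orthogonal matrix equals its cofactor up to sign, so the last expression is $-2+8|M_{13}|$. Hence (10) is at least 6. □

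## 6 Summary and practical implications

Table 1 collects the guarantees for symmetric instances without a linear term, in least squares form.

| lower bound | computation | worst ratio of $d_{OE}$ to the bound | on cospectral pairs |
|---|---|---|---|
| $h$ | two spectra | unbounded | unbounded |
| $\max\{h,\rho-h\}$ | two spectral decompositions, one linear system | at most $1+\sqrt2\pi$ | exactly $\pi/\sqrt2$ |
| $d_{AW1}$ | SDP of order $n^2$ | between $\sqrt{9/8}$ and $\sqrt{1+2\pi^2}$ | at most $\pi/\sqrt2$ |
| $d_{OE}$ | NP-hard [15] | 1 | 1 |

Table 1: The ratios are suprema over all dimensions.

The number $\rho$ can be computed before the SDP is set up, and it limits what the SDP can gain over the eigenvalue bound. The same limit $h+\frac\pi{\sqrt2}\rho$ applies to every lower bound that is valid on all of $\mathcal O\cap\mathcal E$. This includes every level of a sum of squares hierarchy built from these equations. To pass the limit one needs constraints that fail somewhere on $\mathcal O\cap\mathcal E$, such as the zero pattern and the sign constraints in the stronger models of [13].

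Doubly stochastic matrices are contractions. So (9) also compares $d_{OE}$ with the convex relaxation of graph matching [1], which minimizes $\|AK-KB\|$ over doubly stochastic $K$. The larger of that bound and the eigenvalue bound is always at least $d_{OE}/4.56$.

These results compare relaxations with each other. They give no approximation guarantee for QAP itself, since $d_{OE}=0<d_{QAP}$ for nonisomorphic cospectral regular graphs. We have not determined the exact worst case of $d_{OE}/d_{AW1}$, and we have not treated a general linear term $C$.
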